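# SHARP DISTANCE THRESHOLDS FOR ENTROPY-REGULARIZED BINARY GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A profile that almost satisfies the logit equations can lie far from every logit equilibrium. We ask how close to an exact equilibrium an efficient algorithm can get. For binary polymatrix games with payoffs in $[-1,1]$ and rationality $\lambda>1$, the answer is the positive root of $s=\tanh(\lambda s)$. Above this distance, logarithmically many iterations approach all equilibria at once. Below it, approaching even one is $\mathrm{FIXP}_a$-hard, already on graphs of degree three. Exact Nash equilibria of the same games are computable in PPAD, so regularization introduces an algebraic difficulty that the unregularized games lack. The same threshold holds for mean distance, with PPAD-hardness below it. The algorithm comes from a duality with the known residual barrier. The reduction performs real arithmetic at a doubly exponentially small scale and reads the result through critical pairs of players.

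## 1 INTRODUCTION

A logit equilibrium is used to predict how often each action is played (McKelvey and Palfrey, 1995). Complexity results for it usually concern a different quantity, namely how well a profile responds to itself. Anonymous (2026) gives a sharp barrier for that quantity in binary games, but makes no claim about proximity to an equilibrium. We ask whether the prediction error also has a sharp threshold, and what complexity lies beyond it.

**Model and Distance.** Let $x_i\in[-1,1]$ be the difference between player $i$'s two action probabilities. An *equilibrium* is an exact fixed point of

$$F(x)=\tanh(Ax+b),\qquad x\in[-1,1]^n, \tag{1}$$

where $A,b$ are rational. The *field* $(Ax+b)_i$ is $\lambda/2$ times player $i$'s payoff difference, and $1/\lambda$ is the entropy coefficient. The *residual* of $x$ is $\|x-F(x)\|_\infty$.

We use the normalized norms $\|z\|_p=(n^{-1}\sum_i|z_i|^p)^{1/p}$ for $1\le p\le\infty$. Thus $p=1$ measures mean error and $p=\infty$ maximum error. The induced operator norm is $\|A\|_p$. The problem $\mathrm{Locate}_p(r)$ asks for a rational $x\in[-1,1]^n$ with $\|x-x^*\|_p\le r$ for *some* equilibrium $x^*$.

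### 1.1 Contributions and Main Results

For $K>1$, let $s_K>0$ solve $s_K=\tanh(Ks_K)$. This is the spontaneous magnetization of the mean-field Ising model. We begin with the algorithm.

**Theorem 1.1 (Upper Bound).** *Fix a rational $K>1$. Given $A,b$ and rational $0<\delta<1$, a deterministic algorithm returns a rational profile $x$ such that*

$$\|x-x^*\|_p\le s_K+\delta$$

*for every equilibrium $x^*$ and every $p$ with $\|A\|_p\le K$. It uses $O(\log(2/\delta))$ iterations and time polynomial in the input length.*

The class $\mathrm{FIXP}_a$ captures approximation, to within $2^{-k}$, of an exact Brouwer fixed point of an algebraic circuit. Finding a point within $2^{-k}$ of a Nash equilibrium of a three-player game, with $k$ in unary, is complete for it (Etessami and Yannakakis, 2010). PosSLP asks whether a circuit over $\{+,-,\times\}$ with input $1$ computes a positive integer (Allender et al., 2009). To our knowledge, it is not known to lie in NP.

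Call an instance *$K$-sparse* if $A_{ii}=0$, every player has at most three neighbors (counting both directions), and

$$|b_i|+\sum_j|A_{ij}|\le K,\qquad \sum_j|A_{ji}|\le K\qquad\text{for all } i. \tag{2}$$

By interpolation, such an instance has $\|A\|_p\le K$ for every $p$.

**Theorem 1.2 (Hardness Below the Threshold).** *Fix rationals $K>1$ and $0<r<s_K$. On $K$-sparse instances:*

*(a) $\mathrm{Locate}_\infty(r)$ is $\mathrm{FIXP}_a$-hard;*

*(b) $\mathrm{Locate}_p(r)$ is PPAD-hard for every $p$;*

*(c) $\mathrm{Locate}_p(r)$ is PosSLP-hard for every $p$, even when the equilibrium is unique and $|A|$ has spectral radius one.*

Together, the two theorems classify normalized games at every rationality above one.

**Corollary 1.3 (Fixed-Temperature Games).** *Fix a rational $\lambda>1$ and consider binary polymatrix games with payoffs in $[-1,1]$. Approximating all action probabilities of a logit equilibrium to a fixed additive error takes polynomial time above $s_\lambda/2$ and is $\mathrm{FIXP}_a$-hard below it.*

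Exact Nash equilibria of polymatrix games can be found in PPAD (Etessami and Yannakakis, 2010). By Theorem 1.2(c), the regularized problem below the threshold reduces to no total NP search problem unless PosSLP lies in $\mathrm{NP}\cap\mathrm{coNP}$.

Anonymous (2026) measures interaction by the spectral radius $\rho(|A|)$, which permits rescaling of coordinates. For that parameter there are three regimes.

**Theorem 1.4 (Spectral Gain).**

*(a) If $\rho(|A|)<1$, the equilibrium can be located within $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

*(b) On instances with $\rho(|A|)=1$, $\mathrm{Locate}_\infty(r)$ is PosSLP-hard for every fixed $0<r<1$.*

*(c) Fix rationals $K>1$ and $V\ge1$, and consider instances with $|A|v\le Kv$ for some $v\in[1,V]^n$. For fixed $r>0$, $\mathrm{Locate}_\infty(r)$ takes polynomial time if $r>\tanh(VKs_K)$ and is $\mathrm{FIXP}_a$-hard if $r<\tanh(VKs_K)$.*

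The profile $x=0$ always achieves $r=1$. Letting $V$ grow in (c) shows that, under any spectral cap above one, every constant improvement on this trivial answer is $\mathrm{FIXP}_a$-hard.

### 1.2 Related Work

The closest work is Anonymous (2026). It proves matching polynomial-time and PPAD bounds for the regularized gap, and for residual tolerances below $2/3$. We use its clipped response, its barrier function, and its terms *relay* and *latch*. Its Theorem B.1 already implies that any two equilibria are within $2s_K$ when $\|A\|_\infty\le K$. Its reduction transmits Boolean values under constant noise, whereas ours needs real arithmetic and exact equilibria. Wang (2026) identifies the Euclidean uniqueness threshold; our case $p=2$ determines what can be located beyond it. The sharp threshold of Kanellopoulos and Melissourgos (2026) for generalized circuits concerns approximate satisfaction of constraints.

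The distinction between almost satisfying an equation and being near its solution is central to Etessami and Yannakakis (2010). Their three-player games have multiplication built into the payoffs. Our fields are affine and the only nonlinearity is transcendental.

Several ingredients have precedents. Multiplication by Taylor expansion appears in Lin et al. (2017) and, at doubly exponentially small scales, in Miltzow and Schmiermann (2021). Etessami and Yannakakis (2009) amplify tiny gaps by repeated roots in recursive Markov chains. Etessami et al. (2014) convert doubly exponential precision into proximity. Kumar and Sivakumar (1999) use list decoding to recover witnesses from weak approximations. The main new step is to close a feedback loop around approximate arithmetic without creating any unintended equilibrium, while keeping all row and column sums arbitrarily close to one.

### 1.3 Proof Roadmap

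1. **Scalar Duality (Section 2).** We express $s_K$ as an optimum over the residual barriers at larger gains.
2. **Algorithms (Section 3).** Iterating the optimizing response contracts the distance to every equilibrium down to $s_K$.
3. **Hardness (Section 4).** We force every equilibrium to encode an almost exact solution of a polynomial system. Its digits then drive relay chains toward $\pm s_K$.

## 2 A SCALAR DUALITY BETWEEN RESIDUAL AND DISTANCE

For $a>1$, the clipped response and residual barrier of Anonymous (2026) are

$$\chi_a(t)=\operatorname{sgn}(t)\min\{|t|/a,\tanh|t|\},\qquad \mathfrak B(a)=\max_{t\ge0}\{\tanh t-t/a\}.$$

The function $\chi_a$ equals $t/a$ for $|t|\le as_a$. Elsewhere it equals $\tanh t$, whose slope there is below $1/a$ by concavity. Hence $\chi_a$ is $1/a$-Lipschitz and within $\mathfrak B(a)$ of $\tanh$, so

$$|\chi_a(t)-\tanh t'|\le |t-t'|/a+\mathfrak B(a). \tag{3}$$

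A small residual calls for $a$ just above $K$. For distance, the error $\mathfrak B(a)$ is amplified by the feedback factor $(1-K/a)^{-1}$, and stronger clipping is better.

**Proposition 2.1 (Optimal Clipping).** *For $K>1$,*

$$\min_{a>K}\frac{\mathfrak B(a)}{1-K/a}=s_K,$$

*and the minimum is attained at $a_K=1/(1-s_K^2)$.*

*Proof.* Taking $t=Ks_K$ in the definition gives $\mathfrak B(a)\ge s_K(1-K/a)$. By concavity, equality holds when $1/a=\tanh'(Ks_K)=1-s_K^2$. This derivative is smaller than the slope $1/K$ of the chord from the origin, so $a_K>K$. □

### 2.1 Critical Scaling

At $K=1+\eta$, the identity $K=\operatorname{artanh}(s_K)/s_K$ gives $s_K=\sqrt{3\eta}\,(1+O(\eta))$ and $a_K=1+3\eta+O(\eta^2)$. The distance threshold therefore has exponent $1/2$, compared with $3/2$ for the residual barrier. At $K=1.01$, the two values are about $0.17$ and $0.00066$.

## 3 ALGORITHMS ABOVE THE THRESHOLD

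### 3.1 The Clipped Iteration

*Proof of Theorem 1.1.* Put $a=a_K$ and $\gamma=K/a<1$. Start from $x^0=0$. Let $x^{t+1}$ be a dyadic point of the cube within $(1-\gamma)\delta/2$ of $\chi_a(Ax^t+b)$ in every coordinate. The constant $a$ and the response are computable to this precision in polynomial time.

Fix an equilibrium $x^*$. By (3) and Proposition 2.1,

$$|x_i^{t+1}-x_i^*|\le a^{-1}|(A(x^t-x^*))_i|+(1-\gamma)(s_K+\delta/2). \tag{4}$$

Since $\|\mathbf 1\|_p=1$, the errors $e_t=\|x^t-x^*\|_p$ satisfy $e_0\le1$ and

$$e_{t+1}\le\gamma e_t+(1-\gamma)(s_K+\delta/2).$$

Thus $e_t\le s_K+\delta/2+\gamma^t$. Stop when $\gamma^t\le\delta/2$. □

### 3.2 Spectral Promises

*Proof of the upper bound in Theorem 1.4(c).* Apply (4) in the norm $\max_i|z_i|/v_i$, in which $\mathbf 1$ has norm at most one. This gives $|x_i-x_i^*|\le(s_K+\delta)v_i$. Each field $h_i=(Ax+b)_i$ is then within $u=KV(s_K+\delta)$ of its equilibrium value. Output a rational approximation to the midpoint of $[\tanh(h_i-u),\tanh(h_i+u)]$. The half-length of this interval is

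$$\frac{\sinh 2u}{\cosh 2h_i+\cosh 2u}\le\tanh u,$$

which is less than $r$ for small $\delta$. □

Part (a) must allow an exponentially small spectral gap. We use the ellipsoid approach of Sikorski et al. (1993).

*Proof of Theorem 1.4(a).* Put $M=|A|$, $v=(I-M)^{-1}\mathbf 1$ and $u=(I-M^{\mathsf T})^{-1}\mathbf 1$. These vectors are at least $\mathbf 1$ and have polynomial bit length. They satisfy $Mv\le\gamma v$ and $M^{\mathsf T}u\le\gamma u$, where $1-\gamma=1/\max_i\max\{u_i,v_i\}$.

Use the inner product $\langle z,z'\rangle_*=\sum_i z_iz_i'u_i/v_i$. Cauchy–Schwarz gives

$$\|Az\|_*^2\le\gamma\sum_{i,j}u_iM_{ij}z_j^2/v_j\le\gamma^2\|z\|_*^2.$$

Hence $F$ is a $\gamma$-contraction on $\mathbb R^n$. For $d=x-F(x)$, it follows that

$$\|x-x^*\|_*\le\|d\|_*/(1-\gamma),\qquad \langle d,x-x^*\rangle_*\ge\|d\|_*^2/2.$$

If $\|d\|_*\ge e$, every $z$ within $e/4$ of $x^*$ has $\langle d,x-z\rangle_*\ge e^2/4$. An approximation of $d$ with polynomially many bits therefore separates $x$ from that ball. The ellipsoid method (Grötschel et al., 1988) must reach $\|d\|_*\le2e$ in time polynomial in the input length and $\log(1/e)$. Take $e=\delta\,2^{-\mathrm{poly}}$ and project the result onto the cube. □

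## 4 HARDNESS BELOW THE THRESHOLD

Fix $K>1$. In this section $\|\cdot\|$ is the maximum norm, and a *circuit* uses $+,-,\times$ and rational constants.

### 4.1 The Source Problem as a Polynomial System

Let $\Pi$ be coordinatewise projection onto $[-1/4,1/4]$. A *box instance* consists of a rational polynomial map $G:\mathbb R^m\to\mathbb R^m$ of degree at most two and an integer $k$ in unary. It asks for a point within $2^{-k}$ of a solution of

$$y=\Pi(G(y)). \tag{5}$$

This problem is $\mathrm{FIXP}_a$-hard. Take a three-player game with payoffs in $[0,1]$ and at most $d$ actions per player. Introduce variables $\sigma_{ia}\in[0,2]$ and $u_i\in[-1,4d^2+1]$. Let $U_{ia}(\sigma)\in[0,4d^2]$ be the bilinear payoff of action $a$. Consider the updates

$$\sigma_{ia}\mapsto\sigma_{ia}+U_{ia}(\sigma)-u_i,\qquad u_i\mapsto u_i+\sum_a\sigma_{ia}-1,$$

each projected onto its interval.

At a fixed point, $\sum_a\sigma_{ia}>1$ would make $u_i$ maximal and hence every $\sigma_{ia}$ zero. A sum below one would make $u_i=-1$ and every $\sigma_{ia}$ equal to two. So the sum is one, and $U_{ia}\le u_i$ with equality on the support. Thus $\sigma$ is a Nash equilibrium. Rescaling the intervals gives (5).

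Our players cannot compute projections exactly. The next lemma, proved in Appendix A, replaces them by a large odd power.

**Lemma 4.1 (Polynomial Form).** *From a box instance one can construct, in polynomial time, a circuit for polynomials $q_1,\dots,q_m$ and unary integers $j_0,L_0$ with the following property. Let $j\ge j_0$, $L\ge L_0$, $\mu=2^{-2^j}$ and $D=3^L$. If $y\in\mathbb R^m$ satisfies*

$$|y_i^D-q_i(y)|\le\mu\qquad(1\le i\le m), \tag{6}$$

*then $\|y\|\le1/2$, and $y$ is within $2^{-k-1}$ of a solution of (5).*

### 4.2 Cubic Maps and Cube Roots

A *relay* with coefficient $\alpha$ is a player with field $\alpha x$, where $x$ is another player. For rational $\alpha$, choose the least $t\ge0$ with $|\alpha|\le K^t$. The module $\mathrm{Scale}_\alpha$ is a relay with coefficient $\alpha K^{-t}$ followed by $t$ relays with coefficient $K$. We will use

$$\max\{0,1-h^2\}<\frac{\tanh h}{h}\le1\qquad(h\ne0). \tag{7}$$

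In particular, $\mathrm{Scale}_\alpha(x)$ has the sign of $\alpha x$ and magnitude at most $|\alpha x|$.

Put $\beta=\min\{K-1,1/2\}$. The other modules are as follows.

- **Add:** a player with field $(x+x')/2$, followed by $\mathrm{Scale}_2$.
- **Copy:** two relays reading $x$ with coefficient $1/2$, each followed by $\mathrm{Scale}_2$.
- **Cube:** players $u=\tanh(x/2)$ and $u'=\tanh(x/4-u/2)$, with output $\mathrm{Scale}_{48}(u')$.
- **Root:** $u=\mathrm{Scale}_{1/(3\beta)}(x)$ and a *critical latch*
$$z=\tanh(z'+\beta u),\qquad z'=\tanh(z+\beta u),$$
with output $\mathrm{Scale}_{1/\beta}(\tanh(\beta z))$.

Every output is the last relay of a chain, and we connect it to at most one module input. All resulting networks are $K$-sparse. For example, the latch player $z$ has three neighbors, and its row and column sums are $1+\beta\le K$.

**Lemma 4.2 (Cubes and Roots).** *The input of each module determines all its players' values. There is a constant $c=c(K)\ge1$ such that, for $0<|x|\le1$,*

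$$\frac1c\le\frac{\mathrm{Cube}(x)}{x^3}\le1,\qquad \max\Big\{\frac1c,\,1-c|x|^{2/3}\Big\}\le\frac{\mathrm{Root}(x)^3}{x}\le1.$$

*Moreover, $\mathrm{Cube}(x)=x^3+O(x^5)$.*

*Proof.* The field of $u'$ is $x^3/48+O(x^5)$. For $x>0$ it lies in $(0,x^3/48]$, because $0<h-\tanh h\le h^3/3$ for $h>0$. This gives the expansion and the upper bound for Cube.

In the latch, $z>z'$ would imply $z<z'$ by monotonicity, and conversely. Thus $z=z'$ is the unique solution of

$$\operatorname{artanh}z-z=\frac{z^3}{3}+\frac{z^5}{5}+\dots=\beta u.$$

It has the sign of $x$, and $|z|^3\le3\beta|u|\le|x|$. Near zero, $z^3=x(1-O(|x|^{2/3}))$. By (7), the remaining relays multiply $z$ by a factor in $(0,1]$ that is $1-O(z^2)$.

Both ratios in the statement are positive and continuous, and both tend to one at zero. Compactness supplies $c$. □

**Lemma 4.3 (Cubic Maps).** *Given a homogeneous cubic map $\Phi$ with rational coefficients, one can construct in polynomial time an acyclic network $\widetilde\Phi$ and an integer $C$ of polynomial bit length such that*

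$$\|\widetilde\Phi(z)-\Phi(z)\|\le C\|z\|^5\qquad(\|z\|\le1).$$

*Proof.* Copy, Scale and Add realize any rational linear map up to terms of order three. The identity

$$24uvw=(u+v+w)^3-(u+v-w)^3-(u-v+w)^3+(u-v-w)^3$$

writes $\Phi$ as a linear map, followed by coordinatewise cubes, followed by a linear map. The corresponding network is odd and has expansion $\Phi(z)+O(\|z\|^5)$.

To bound the remainder, restrict to a line $z=te$ with $\|e\|=1$. Suppose the $i$th derivatives of all earlier players are bounded by $R^i$ for $1\le i\le5$. The chain rule bounds those of the next player by $(c_0KR)^i$, for an absolute constant $c_0\ge1$. With $N$ players, Taylor's theorem gives the claim for any $C\ge(c_0K)^{5N}$. □

### 4.3 Closing the Loop

A number $y$ will be represented by a player with value $\varepsilon y$. The forward computation raises the scale $\varepsilon$ to the power $D$, and cube roots restore it. Additional polynomials $g_h$ specify which signs to display.

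**Theorem 4.4 (Simulation).** *Suppose we are given a circuit for $q_1,\dots,q_m,g_1,\dots,g_H$ in $m\ge0$ variables, with $H\ge1$; a rational $0<\Delta<s_K$; and unary integers $j,L,W$, with $L$ larger than the number of gates. Put $\mu=2^{-2^j}$ and $D=3^L$.*

*One can construct in polynomial time a $K$-sparse instance with $H$ groups of $W$ observers and $n_0$ other players, where $n_0$ is independent of $W$. Every equilibrium $x^*$ determines $y\in\mathbb R^m$ such that:*

*(i) $y$ satisfies (6);*

*(ii) if $|g_h(y)|\ge2\mu$, every observer $i$ in group $h$ has $\operatorname{sgn}(g_h(y))\,x_i^*\ge s_K-\Delta$.*

*If $m=0$, the equilibrium is unique and $\rho(|A|)=1$.*

*Proof.* Write $y\mapsto(q(y),g(y))$ as $f_L\circ\dots\circ f_1$, with each $f_l$ of degree at most two. Each layer evaluates at most one gate and copies the earlier values; the last selects the outputs. Define

$$\Phi_l(z_0,z)=z_0^3\big(1,f_l(z/z_0)\big).$$

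This is a homogeneous cubic map, and *every monomial contains $z_0$*. Choose $C\ge2$, of polynomial bit length, that bounds the constants of Lemma 4.3 and the absolute coefficient sum in every coordinate of every $\Phi_l$. Put $\theta=1/(2C)$.

The network has four parts. The integers $t_1,t_2,t_3$ are chosen below.

1. A player with constant field $1/2$ feeds $t_1$ successive Cube modules. Their output is $\varepsilon$. Since $1/3\le\tanh(1/2)\le1/2$, Lemma 4.2 gives
$$(3c)^{-3^{t_1}}\le\varepsilon\le2^{-3^{t_1}}. \tag{8}$$
2. From $z^0=(\varepsilon,w)$, the network computes $z^l=\widetilde\Phi_l(z^{l-1})$ for $1\le l\le L$.
3. The output for $q_i$ passes through $L$ Root modules, then $\mathrm{Scale}_{1/\theta}$, then a relay with coefficient $\theta$. That relay is the player $w_i$.
4. The output for $g_h$ passes through $t_2$ Root modules and $t_3+W$ relays with coefficient $K$. The last $W$ relays form group $h$.

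Fix any equilibrium and put $y=w/\varepsilon$.

**Confinement.** We first exclude equilibria at larger scales. The last relay in part 3 ensures $\|w\|\le\theta$. Also

$$\|z^l\|\le2C\|z^{l-1}\|^3,\qquad\text{so}\qquad C\|z^l\|\le(C\|z^{l-1}\|)^3. \tag{9}$$

The last two stages of part 3 together do not increase magnitude. Lemma 4.2 and (9) therefore give

$$\|w\|^D\le\|z^L\|\le(C\|z^1\|)^{D/3}.$$

Let $R=\max\{\varepsilon,\|w\|\}$. Since each monomial of $\Phi_1$ contains $z_0=\varepsilon$,

$$\|w\|^3\le C\|z^1\|\le C^2(\varepsilon R^2+R^5).$$

If $R=\|w\|$, then $C^2R^2\le1/4$, and so $R\le C^2\varepsilon+R/4$. Otherwise $R=\varepsilon$. In both cases $R\le2C^2\varepsilon$. With $B=2C^3$, inequality (9) yields

$$\|z^l\|\le(B\varepsilon)^{3^l}\qquad(0\le l\le L). \tag{10}$$

**Forward Error.** Put $Z^l=z^l/\varepsilon^{3^l}$. Compare these with the exact values $Y^0=(1,y)$ and $Y^l=\Phi_l(Y^{l-1})$, for which $Y^L=(1,q(y),g(y))$. The exact values also satisfy (9), so both sequences are bounded by $\Lambda=B^D$.

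On that ball $\Phi_l$ is $3C\Lambda^2$-Lipschitz. Homogeneity and Lemma 4.3 give

$$\|Z^l-Y^l\|\le3C\Lambda^2\|Z^{l-1}-Y^{l-1}\|+C\Lambda^5\varepsilon^2.$$

Since $Z^0=Y^0$,

$$\|Z^L-Y^L\|\le(4C\Lambda^5)^L\varepsilon^2. \tag{11}$$

**Return Error.** Assume $B\varepsilon\le1$. Let $o_0$ be the output for $q_i$, and let $o_t=\mathrm{Root}(o_{t-1})$. By (10) and Lemma 4.2, $|o_t|\le(B\varepsilon)^{D/3^t}$.

Put $C'=c+\ell/\theta^2$, where $\ell$ counts the relays after the last root. Lemma 4.2 and (7) show that

$$o_t^3=o_{t-1}(1-\xi_t),\qquad w_i=o_L(1-\xi),$$

with all $\xi_t,\xi$ in $[0,\min\{1,C'B^2\varepsilon^2\}]$. Thus $w_i^D$ is $o_0$ times a product of at most $2D$ such factors. Dividing by $\varepsilon^D$ and using (11),

$$|y_i^D-q_i(y)|\le\big[(4C\Lambda^5)^L+2DC'B^2\Lambda\big]\varepsilon^2. \tag{12}$$

The bracket is at most $2^{2^{\mathrm{poly}}}$ and does not depend on $t_1$. By (8), a polynomial $t_1$ makes $B\varepsilon\le1$ and makes the right sides of (11) and (12) at most $\mu$. This proves (i).

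**Observers.** Suppose $|g_h(y)|\ge2\mu$. By (11), its output player has the correct sign and magnitude at least $\mu\varepsilon^D$. By (8), this is at least $2^{-3^{t_2}}$ for a polynomial $t_2$.

Lemma 4.2 gives $c|\mathrm{Root}(x)|\ge(c|x|)^{1/3}$. After $t_2$ roots, the magnitude is therefore at least $r_0=\min\{1/(2c),s_K/2\}$. On $[r_0,s_K]$, the increasing concave map $\tanh(K\,\cdot)$ lies above its chord. That chord fixes $s_K$ and has slope less than one. Hence $t_3=O(\log(2/\Delta))$ relays raise the magnitude to at least $s_K-\Delta$, and all later relays preserve this bound. This proves (ii).

If $m=0$, the modules are connected acyclically, so the equilibrium is unique. The only nontrivial strongly connected blocks of $|A|$ are the latches $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, giving $\rho(|A|)=1$. □

### 4.4 Decoding from Maximum Distance

The observers say nothing about a polynomial whose value is near zero. We use a Gray code, for which such failures are harmless. Define $T_0(t)=t$ and $T_{l+1}=2T_l^2-1$, and put $k'=k+4$.

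**Lemma 4.5 (Reading a Real Number).** *Let $|t|\le1$ and $\mu\le2^{-k-6}$. Suppose we are given signs for $0\le l<k'$ that agree with $T_l(t)$ whenever $|T_l(t)|\ge2\mu$. Then $t$ can be recovered within $2^{-k-1}$ in polynomial time.*

*Proof.* Let $\phi_l=\arccos T_l(t)$. Then $\phi_l=\phi_{l+1}/2$ if $T_l(t)\ge0$, and $\phi_l=\pi-\phi_{l+1}/2$ otherwise. These two expressions differ by $2|\phi_l-\pi/2|\le\pi|T_l(t)|$.

Run the recursion backward from the guess $\phi_{k'}=0$, using the supplied signs. Each step halves the existing error and adds at most $2\pi\mu$. The final error is at most $\pi2^{-k'}+4\pi\mu<0.4\cdot2^{-k}$. Take the cosine and round. □

*Proof of Theorem 1.2(a).* Apply Theorem 4.4 to the polynomials of Lemma 4.1, displaying $T_l(y_i)$ for all $i\le m$ and $l<k'$. Choose $j,L$ large enough for both lemmas, $W=1$, and $\Delta<s_K-r$.

A point within $r$ of an equilibrium has the correct sign at every observer covered by (ii). Lemma 4.5 recovers that equilibrium's $y$ within $2^{-k-1}$. By Lemma 4.1, the result is within $2^{-k}$ of a solution of (5). □

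This reduction is polynomial in $\log(1/\Delta)$. The threshold for maximum distance is therefore sharp even with exponentially small margins.

### 4.5 Decoding from Mean Distance

Since $\|z\|_1\le\|z\|_p$, it suffices to treat $p=1$. Fix a rational $0<\Delta\le(s_K-r)/10$, and choose $W$ so that $n_0\le\Delta n$.

Suppose a set $S$ of at least $(1-2\Delta)n$ observers has signs $\sigma_i$ with $\sigma_ix_i^*\ge s_K-\Delta$. If $\|x-x^*\|_1\le r$, then

$$\frac1{|S|}\sum_{i\in S}\sigma_ix_i\ge s_K-\Delta-\frac r{1-2\Delta}\ge2\Delta. \tag{13}$$

*Proof of Theorem 1.2(c).* Given a circuit for an integer $Z$, use $m=0$, $j=1$, and the single polynomial $g_1=2Z-1$. Then $|g_1|\ge1$. By (13), the sum of $x$ over the observers is positive exactly when $Z>0$. □

*Proof of Theorem 1.2(b).* Start with the problem of finding an $e$-Nash equilibrium of a three-player game, with $e$ in binary. It is PPAD-hard (Daskalakis et al., 2009). Form its box instance. Choose $k$ large enough that every point within $2^{-k}$ of a solution gives an $e$-Nash equilibrium after rescaling, truncating negative entries, and normalizing.

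We first make most sign tests unambiguous. Put $U=\lceil mk'/\Delta\rceil$ and $\tau=2^{-k'}/(4U)$. For $\|y\|\le1/2$, call a shift $u\in\{0,\dots,U-1\}$ *good* if

$$|T_l(y_i+u\tau)|\ge\tau/4\qquad\text{for all } i\le m,\ l<k'.$$

Fix $i,l$. On $[-3/4,3/4]$ we have $1\le|\arccos'|\le2$. The angles $2^l\arccos(y_i+u\tau)$ are therefore at least $\tau$ apart and lie in an interval of length at most $1/4$. A failed test puts its angle within $\pi\tau/8<\tau/2$ of a zero of the cosine. So each pair $(i,l)$ excludes at most one shift, and at least a $1-\Delta$ fraction of shifts are good.

Next we encode the signs. There is an explicit binary linear code with $mk'$ message bits and polynomial length $E$ that can be list-decoded in polynomial time from relative distance $1/2-\Delta$ (Guruswami and Sudan, 2000). In $\pm1$ notation, each code symbol is a product of a subset of the message symbols. For each shift and each code position, display the corresponding product of the polynomials $T_l(y_i+u\tau)$. Choose $j,L$ as in part (a), also ensuring $2\mu\le(\tau/4)^{mk'}$. For a good shift, the observers then display the codeword of its sign vector.

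Apply (13) to the observers of the good shifts. For some good shift and some position along the chains, the $E$ reported values have average correlation at least $2\Delta$ with the codeword. Every $\xi\in[-1,1]$ satisfies

$$\xi=\frac12\int_{-1}^1\operatorname{sgn}(\xi-t)\,dt.$$

Hence one of the at most $E+1$ threshold roundings of these values is within relative distance $1/2-\Delta$ of the codeword.

List-decode every rounding, for every shift and chain position. Apply Lemma 4.5 to each message and subtract the shift. The resulting polynomial list contains a point within $2^{-k}$ of a solution of (5). Testing the candidates yields an $e$-Nash equilibrium. □

### 4.6 Games and Spectral Gain

*Proof of Corollary 1.3.* Payoffs in $[-1,1]$ bound every field by $\lambda$ on the cube, so $\|A\|_\infty\le\lambda$ and Theorem 1.1 applies. Conversely, a $\lambda$-sparse instance is the logit map of the game with actions $\sigma_i=\pm1$ and payoffs $\sigma_i(b_i+\sum_jA_{ij}\sigma_j)/\lambda$. These lie in $[-1,1]$ by (2). Errors in probabilities are half the errors in $x$. □

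*Proof of the lower bounds in Theorem 1.4.* In the instances of Theorem 1.2(a), attach to each observer a new relay with coefficient $KV$. Give these relays weight $V$ and all other players weight one. Then $|A|v\le Kv$. Whenever (ii) applies, the new relay has the displayed sign and magnitude at least $\tanh(KV(s_K-\Delta))$. For small $\Delta$ this exceeds $r$, and the same decoder proves (c).

For (b), attach such a relay to an instance of Theorem 1.2(c), with $V$ sufficiently large. No directed cycle is added, so the spectral radius remains one. □

## 5 CONCLUSION

The distance to which logit equilibria can be efficiently located is $s_K$, and the clipped response attains it when clipped more strongly than residual minimization requires. Below that distance, pairwise interactions at a fixed temperature already carry the algebraic difficulty of three-player games.

We prove hardness rather than completeness. The equations are transcendental, and we do not know whether $\mathrm{Locate}_\infty(r)$ belongs to $\mathrm{FIXP}_a$. It is also open whether $\mathrm{FIXP}_a$-hardness extends up to $s_K$ for mean distance, where our decoder produces a list of candidates.

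## A THE POLYNOMIAL FORM OF THE SOURCE PROBLEM

We prove Lemma 4.1 by fixing a residual that guarantees proximity, approximating the projection by a rational function, and clearing denominators.

### A.1 A Sufficient Residual

The following argument is in the style of Etessami et al. (2014).

**Lemma A.1.** *There is an efficiently computable, polynomially bounded $j_0\ge2$ such that, with $\nu=2^{-2^{j_0}}$, every $y\in[-1,1]^m$ satisfying $\|y-\Pi(G(y))\|\le3\nu$ is within $2^{-k-1}$ of a solution of (5).*

*Proof.* Let $S$ be the set of positive $\nu$ for which the conclusion holds. It is downward closed. It is nonempty, because Brouwer's theorem gives a solution and every limit of points with vanishing residual is a solution.

Membership in $S$ is expressed by a polynomial-size formula $\forall y\,\exists y^*$ with atoms of degree at most two. For two blocks of $m$ variables and one free variable, quantifier elimination produces integer polynomials of degree $2^{O(m^2)}$. Their coefficient lengths are at most $2^{O(m^2)}$ times the input coefficient length (Basu et al., 2006, Theorem 14.16).

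If $\sup S$ is finite, it is a positive root of one of these nonzero polynomials. Cauchy's root bound gives $\sup S\ge2^{-2^{\mathrm{poly}}}$. □

### A.2 Rational Approximation of the Projection

We use a scaled Newton iteration for the sign function (cf. Byers and Xu, 2008).

**Lemma A.2.** *One can construct in polynomial time circuits for polynomials $P_i,Q_i$ such that $Q_i\ge1$ everywhere and $|P_i/Q_i-\Pi(G_i)|\le\nu$ on $[-2,2]^m$.*

*Proof.* Let $N(z)=2z/(1+z^2)$. It is odd and maps $[0,\infty)$ into $[0,1]$. It satisfies $N(z)=N(1/z)$ for $z>0$, and $N(z)\ge z$ on $[0,1]$. Hence, for $0<\alpha<1$, the map $z\mapsto N(z/\alpha)$ sends $[\alpha^2,1]$ into $[\alpha,1]$.

Apply these maps with $\alpha=2^{-2^t}$ for $t=J-1,\dots,0$. They send $[2^{-2^J},1]$ into $[1/2,1]$. Since $1-N(z)\le(1-z)^2$, another $J$ applications of $N$ send this interval into $[1-2^{-2^J},1]$. The composite $\Sigma$ is odd and takes values in $[0,1]$ for $z\ge0$. Therefore

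$$\big|z\Sigma(z)-|z|\big|\le2^{-2^J}\qquad(|z|\le1).$$

Represent $z$ as $P/Q$, starting with $Q=1$. Each step replaces $(P,Q)$ by

$$(2\alpha^{-1}PQ,\ Q^2+\alpha^{-2}P^2),$$

with $\alpha=1$ in the last $J$ steps. Denominators stay at least one. Repeated squaring generates the constants, so the circuit has size $O(J)$.

Finally, $\Pi(t)=(|t+1/4|-|t-1/4|)/2$. Choose an integer $R$ of polynomial bit length with $R\ge|G_i|+1/4$ on $[-2,2]^m$. Replace each absolute value $|u|$ by $u\Sigma(u/R)$ and take a common denominator. The error is at most $R\,2^{-2^J}$, which is at most $\nu$ for a polynomial $J$. □

### A.3 Clearing Denominators

*Proof of Lemma 4.1.* Put $q_i=P_i-y_iQ_i$. A polynomial-size circuit has degree at most $2^{\mathrm{poly}}$ and absolute coefficient sum at most $2^{2^{\mathrm{poly}}}$. We can therefore choose a polynomial $L_0$ such that every $D=3^L$ with $L\ge L_0$ satisfies $2^{-D}\le\nu$ and

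$$|q_i(y)|+1<\|y\|^D\qquad\text{whenever }\|y\|\ge2.$$

Suppose (6) holds with $\mu\le\nu$. Applying it to a largest coordinate shows that $\|y\|<2$. Divide (6) by $Q_i(y)\ge1$ and use Lemma A.2 to obtain

$$\Big|y_i+\frac{y_i^D}{Q_i(y)}-\Pi(G_i(y))\Big|\le2\nu.$$

Since $D$ is odd, the first two terms have the same sign. Hence $|y_i|\le1/4+2\nu\le1/2$. The middle term then has magnitude at most $2^{-D}\le\nu$, so $\|y-\Pi(G(y))\|\le3\nu$. Lemma A.1 completes the proof. □
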